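\documentclass[12pt]{article}
\usepackage[height=220mm,width=150mm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Polynomial-time approximate phase retrieval in an arbitrary dictionary, on most supports}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:}
Dictionary-sparse phase retrieval asks for a signal $x_0=Dz_0$, with $z_0$ being $k$-sparse, given only intensity measurements. Known guarantees restrict the dictionary or the coefficients, or use a program for which no efficient solver is known. We show that no assumption on $D\in\C^{n\times N}$ is needed if one gives up a small fraction of the supports and accepts a prescribed relative error. The $k$ indices of the support are drawn independently from a known distribution, and the coefficients are arbitrary. Fix the error and the exceptional fraction. First, we prove that one weighted semidefinite program recovers all such signals from $O(k^2\log N)$ complex Gaussian intensities, which is the order known for an orthonormal basis. Then, for every fixed $\ell$, we give a polynomial-time decoder that needs $O(k^{1+1/\ell}\log^5N)$ intensities from a nested Gaussian ensemble. The exponent of $k$ cannot be below one. Both results are stable under noise, but neither gives exact recovery. The second rests on a structure theorem: on most supports, the signals that are sparse in any dictionary have approximations of small $\ell_1$-norm in a second, efficiently computable dictionary with unit columns.

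\section{Introduction}\label{sec:I}

\subsection{Sparse Phase Retrieval}

Given $a_1,\dots,a_m\in\C^n$, define $\A(X)=(a_1^*Xa_1,\dots,a_m^*Xa_m)$ for Hermitian $X$. In phase retrieval one observes
\begin{equation}\label{data}
y=\A(x_0x_0^*)+e,\qquad \|e\|_2\le\varepsilon,
\end{equation}
and looks for $x_0\in\C^n$ up to a unimodular factor. If $x_0$ is $k$-sparse, then $O(k\log(en/k))$ Gaussian measurements determine it stably through a non-convex $\ell_1$ program, as shown by Xia and Xu \cite{XX21}.

Efficient algorithms use more Gaussian measurements. Li and Voroninski \cite{LV13} proved that a semidefinite relaxation succeeds with $O(k^2\log n)$ of them, and that it needs nearly quadratically many. Brennan and Bresler \cite{BB20} gave evidence, from a variant of the planted clique conjecture, that the square is unavoidable in a real model with strong noise. An efficient and instance optimal algorithm was recently given by Chen and Maleki \cite{CM26}. The square disappears if the measurement vectors are \emph{nested}, that is, if they all lie in one random subspace of small dimension \cite{BR15,IVW17}.

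\subsection{Dictionary-Sparse Phase Retrieval}

Let $D\in\C^{n\times N}$ have columns (atoms) $d_1,\dots,d_N$. A signal is dictionary $k$-sparse if $x_0=Dz_0$ for a $k$-sparse $z_0$. The $\ell_1$-analysis approach of \cite{CENR11} was carried over to complex phaseless measurements by Xia and Huo \cite{XH25}, who also review the real case. They introduced the $\ell_1$-dictionary restricted isometry property ($\ell_1$-DRIP) and studied
\begin{equation}\label{XH}
\min_X\|D^*XD\|_1\qquad\text{subject to}\qquad \|\A(X)-y\|_2\le\varepsilon,\quad \operatorname{rank}(X)=1.
\end{equation}
Two difficulties remain. First, (\ref{XH}) is not convex, and \cite{XH25} names efficient reconstruction as an open problem. Work on general regularizers does not settle it, because it starts from a point near $x_0$ \cite{S19} or analyzes the minimizers of a non-convex program \cite{GF24}. Second, the proofs in \cite{XH25} take $DD^*=I$ and use the sparsity of $D^*x_0$. For a dictionary-sparse signal, $D^*x_0=D^*Dz_0$ is in general dense.

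The obstacle for a general dictionary is cancellation. Even if the atoms have unit norm, $\|z_0\|_1$ can be arbitrarily large compared with $\|x_0\|_2$. This is already a problem for linear measurements, where guarantees for arbitrary $D$ use $\ell_0$-minimization \cite{GE13} or assume access to a near-optimal projection onto the sparse signals \cite{DNW13}. There is evidence that worst-case supports are computationally hard \cite{GVV24}. Classical results for random supports require incoherence \cite{T08}.

The closest earlier work is that of Chandrasekaran, Meka and Stavropoulos \cite{CMS25} on sparse linear regression. For a random support and any design of condition number at most $2^{\mathrm{poly}(N)}$, they reach prediction error $\eta$ in polynomial time from $\mathrm{poly}(k,\log N,1/\eta)$ samples. The idea of preconditioning a dictionary for a random support is theirs. Replacing or rescaling the atoms before running an $\ell_1$ method goes back to Kelner, Koehler, Meka and Rohatgi \cite{KKMR23,KKMR24}.

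We use the following model. Let $\mu$ be a probability distribution on $[N]=\{1,\dots,N\}$ from which the decoder can sample. For a tuple $J=(j_1,\dots,j_k)$, put
\[
E_J=\spn\{d_{j_1},\dots,d_{j_k}\}.
\]
A randomized preprocessing of $D$ will determine a set $\mathcal G\subseteq[N]^k$ of good supports with
\begin{equation}\label{good}
\E\,\mu^{\otimes k}(\mathcal G)\ge1-\delta.
\end{equation}
The goal is to recover \emph{every} $x_0\in E_J$, for \emph{every} $J\in\mathcal G$, with relative error $O(\eta)$. The coefficients may depend on $J$ and on the measurements, and they may cancel to any degree. If $\mu$ is uniform and $k^2\le N$, the indices are distinct with probability at least $1/2$, so on average at most a fraction $2\delta$ of the $k$-element supports is lost.

We reach this goal for every $D$, with no condition on coherence, frame bounds or condition number, in two settings.
\begin{itemize}
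\item For independent Gaussian vectors, $O\big(\eta^{-2}k^2(\delta^{-1}+\log^2(2/\delta)\log N)\big)$ measurements and one semidefinite program suffice (Theorem~\ref{main1}).
\item For nested Gaussian vectors, $O\big(\ell\eta^{-6}k(k/\delta)^{1/\ell}\log^5(N/\delta)\big)$ measurements suffice, in time polynomial in $n$, $N^\ell$, $1/\delta$ and $1/\eta$ (Theorem~\ref{main2}).
\end{itemize}
The second argument also lowers the dependence on $k$ in the regression problem of \cite{CMS25} to $k^{1+1/\ell}$ (Remark~\ref{regression}).

Throughout, $D\ne0$, $N\ge2$, $1\le k\le N$ and $0<\delta,\eta\le1/2$. The letters $C,c_0$ denote positive absolute constants that may change from line to line. For a matrix, $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are the sum and the maximum of the moduli of the entries, and $\|\cdot\|$ is the operator norm. A standard complex Gaussian vector $a$ satisfies $\E aa^*=I$. Running times count arithmetic operations. As usual, eigendecompositions and semidefinite programs of polynomial size are regarded as solvable in polynomial time.

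Section~\ref{sec2} treats Gaussian measurements and Section~\ref{sec3} treats nested measurements. Section~\ref{sec:C} states what remains open.

\section{Weighted $\ell_1$-DRIP}\label{sec2}

Draw $t=2k\lceil2k/\delta\rceil$ indices $i_1,\dots,i_t$ independently from $\mu$, and set
\begin{equation}\label{weights}
F=\spn\{d_{i_1},\dots,d_{i_t}\},\qquad \omega_j=\dist(d_j,F),\qquad W=\diag(\omega_1,\dots,\omega_N).
\end{equation}
In place of (\ref{XH}) we solve the semidefinite program
\begin{equation}\label{SDP}
\min_{Z\succeq0}\|WZW\|_1\qquad\text{subject to}\qquad\|\A(DZD^*)-y\|_2\le\varepsilon.
\end{equation}
For $Z\succeq0$, $s\ge1$ and Hermitian $H$, write
\[
\nu_s(Z)=\tr(DZD^*)+\frac{\|WZW\|_1}{s},\qquad [H]=\big(\|H\|_F^2+(\tr H)^2\big)^{1/2}.
\]
Since (\ref{SDP}) has no rank constraint, we need a lower isometry bound that holds at every rank.

\begin{Definition}[Weighted $\ell_1$-DRIP]
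The map $\A$ has the weighted $\ell_1$-DRIP of order $s$ with constants $\alpha,\theta>0$ if, for all $Z,Z'\succeq0$ and $H=D(Z-Z')D^*$,
\begin{equation}\label{WDRIP}
\frac1m\|\A(H)\|_1\ge\alpha[H]-\theta\big(\nu_s(Z)+\nu_s(Z')\big).
\end{equation}
\end{Definition}

\begin{Theorem}\label{main1}
Let $D\in\C^{n\times N}$ be arbitrary. There is a set $\mathcal G$, determined by $D$ and $W$, that satisfies (\ref{good}) and has the following property. Let $a_1,\dots,a_m$ be independent standard complex Gaussian vectors, independent of $W$, with
\begin{equation}\label{m1}
m\ge C\eta^{-2}k^2\Big(\frac1\delta+\log^2\frac2\delta\,\log N\Big).
\end{equation}
Then, with probability at least $1-e^{-c_0\eta^2m}$, for all $J\in\mathcal G$, all $x_0\in E_J$ and all data (\ref{data}), every solution $\hat Z$ of (\ref{SDP}) satisfies
\begin{equation}\label{err1}
\|D\hat ZD^*-x_0x_0^*\|_F\le\eta\|x_0\|_2^2+\frac{C\varepsilon}{\sqrt m}.
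\end{equation}
If $x_0\neq0$ and $\hat x\hat x^*$ is a best approximation of $D\hat ZD^*$ of rank at most one, then also
\begin{equation}\label{err1b}
\min_{|c|=1}\|c\hat x-x_0\|_2\le3\eta\|x_0\|_2+\frac{C\varepsilon}{\sqrt m\,\|x_0\|_2}.
\end{equation}
\end{Theorem}

The proof uses three lemmas. The first says that the weights remove all cancellation on most supports.

\begin{Lemma}\label{key}
Let $J=(j_1,\dots,j_k)\sim\mu^{\otimes k}$ be independent of $W$, and let
\begin{equation}\label{s1}
s=k\big(\pi+\sqrt{2\log(2/\delta)}\big)^2.
\end{equation}
With probability at least $1-\delta$ over $J$ and $W$,
\begin{equation}\label{nocancel}
\sum_{a=1}^k\omega_{j_a}|z_a|\le\sqrt s\,\Big\|\sum_{a=1}^kz_ad_{j_a}\Big\|_2\qquad\text{for all }z\in\C^k.
\end{equation}
\end{Lemma}

\begin{proof}
Draw further independent indices $j_{k+1},\dots,j_{2k}$ from $\mu$. For $a\le2k$, write the component of $d_{j_a}$ orthogonal to $\spn\{d_{j_b}:b\le2k,\ b\ne a\}$ as $\rho_aw_a$. Here $\rho_a\ge0$ is its length, $w_a$ is a unit vector if $\rho_a>0$, and $w_a=0$ otherwise.

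\textbf{Step 1}: Compare $\omega_{j_a}$ with $\rho_a$.

The sample $i_1,\dots,i_t$ contains $L=\lceil2k/\delta\rceil$ disjoint blocks of length $2k-1$. Given $j_a$, the number $\rho_a$ and the $L$ distances from $d_{j_a}$ to the spans of these blocks are independent and identically distributed. If $\omega_{j_a}>\rho_a$, then $\rho_a$ is the strict minimum of these $L+1$ numbers, which has probability at most $1/(L+1)$. Hence, with probability at least $1-\delta/2$, we have $\omega_{j_a}\le\rho_a$ for all $a\le k$.

\textbf{Step 2}: Bound $\sum_a\rho_a|z_a|$.

Let $x=\sum_{a\le k}z_ad_{j_a}$. For $a\le k$ we have $|w_a^*x|=\rho_a|z_a|$ and $w_{k+a}^*x=0$. Therefore
\[
\sum_{a=1}^k\rho_a|z_a|\le\Theta\|x\|_2,\qquad\text{where}\quad
\Theta=\sup_{\|v\|_2\le1}\sum_{a=1}^k\big(|w_a^*v|-|w_{k+a}^*v|\big).
\]
Exchanging $j_a$ and $j_{k+a}$ exchanges $w_a$ and $w_{k+a}$, leaves the other $w_b$ unchanged, and preserves the law of the indices. So $\Theta$ has the same law as
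\[
\Theta'=\sup_{\|v\|_2\le1}\sum_{a=1}^k\epsilon_a\big(|w_a^*v|-|w_{k+a}^*v|\big),
\]
where the $\epsilon_a$ are independent random signs. Condition on the indices. For $\zeta\in\C$, the modulus $|\zeta|$ is $\pi/2$ times the average of $|\operatorname{Re}(e^{i\phi}\zeta)|$ over $\phi$. The unit ball is invariant under $v\mapsto e^{i\phi}v$. Thus the contraction principle \cite{LT91} gives
\[
\E\sup_v\sum_{a=1}^k\epsilon_a|w_a^*v|
\le\frac\pi2\,\E\sup_v\sum_{a=1}^k\epsilon_a|\operatorname{Re}w_a^*v|
\le\frac\pi2\,\E\Big\|\sum_{a=1}^k\epsilon_aw_a\Big\|_2\le\frac\pi2\sqrt k.
\]
The same bound holds for the vectors $w_{k+a}$, so $\E\Theta'\le\pi\sqrt k$. Changing one sign changes $\Theta'$ by at most $2$. By the bounded differences inequality, $\Prob(\Theta'>\pi\sqrt k+u)\le e^{-u^2/(2k)}$. Hence $\Theta\le\sqrt s$ with probability at least $1-\delta/2$. Together with Step 1, this proves (\ref{nocancel}).
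\end{proof}

The subspace $F$ is not penalized in (\ref{SDP}), and its dimension can be of order $k^2$. The next lemma shows that this dimension enters the number of measurements only linearly. Its first step follows Mendelson's small-ball method (see \cite{T15}).

\begin{Lemma}\label{gauss}
Fix $F$ and $W$ as in (\ref{weights}). Let $s\ge1$, $0<\theta\le1$ and $m\ge C\theta^{-2}(t+s^2\log N)$. If $a_1,\dots,a_m$ are independent standard complex Gaussian vectors, then, with probability at least $1-e^{-\theta^2m/2}$, the map $\A$ has the weighted $\ell_1$-DRIP of order $s$ with constants $\alpha=1/500$ and $\theta$.
\end{Lemma}

\begin{proof}
\textbf{Step 1}: Reduce to a linear process.

Let $\mathcal K=\{D(Z-Z')D^*:Z,Z'\succeq0,\ \nu_s(Z)+\nu_s(Z')\le1\}$. Every $H\in\mathcal K$ has $\|H\|_F\le1$ and $|\tr H|\le1$, so $[H]\le\sqrt2$. The variable $\xi=a_1^*Ha_1$ satisfies $\E\xi^2=[H]^2$. It is a polynomial of degree two in Gaussian variables, so $\E\xi^4\le81[H]^4$ \cite{OD14}. The Paley--Zygmund inequality gives $\Prob(|\xi|\ge[H]/\sqrt2)\ge1/324$. With $\psi(u)=\min\{|u|,1\}$, we obtain $\E\psi(\xi)\ge\alpha[H]$.

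By homogeneity, (\ref{WDRIP}) follows once
\[
S=\sup_{H\in\mathcal K}\Big(\E\psi(a_1^*Ha_1)-\frac1m\sum_{i=1}^m\psi(a_i^*Ha_i)\Big)\le\theta.
\]
The bounded differences inequality gives $\Prob(S>\E S+\theta/2)\le e^{-\theta^2m/2}$. Let $\Xi=\frac1m\sum_i\epsilon_ia_ia_i^*$, with independent random signs. Symmetrization and contraction give $\E S\le2\,\E S'$, where
\[
S'=\sup\big\{|\tr(\Xi DZD^*)|:Z\succeq0,\ \nu_s(Z)\le1\big\}.
\]
It remains to show that
\begin{equation}\label{width}
\E S'\le C\sqrt{\frac{t+s^2\log N}{m}}.
\end{equation}

\textbf{Step 2}: Split along $F$ and $F^\perp$.

Let $r=\dim F\le t$, and let the columns of $V\in\C^{n\times r}$ be an orthonormal basis of $F$. Write $(I-VV^*)D=UW$, where each column of $U$ lies in $F^\perp$ and has norm $1$ or $0$. Let $Z=\sum_lz_lz_l^*$ satisfy $\nu_s(Z)\le1$. Then $Dz_l=Vf_l+Uc_l$, with $f_l=V^*Dz_l$ and $c_l=Wz_l$. The matrix $Y=\sum_lc_lc_l^*=WZW$ satisfies
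\[
\|Y\|_1\le s,\qquad \sum_l\|f_l\|_2^2+\tr(U^*UY)=\tr(DZD^*)\le1.
\]
Put $B=V^*\Xi U$. By the Cauchy--Schwarz inequality,
\[
\Big|\sum_lf_l^*Bc_l\Big|^2\le\tr(B^*BY)\le\frac rm+s\Big\|B^*B-\frac rmU^*U\Big\|_{\max}.
\]
Consequently,
\begin{equation}\label{three}
S'\le\|V^*\Xi V\|+s\|U^*\Xi U\|_{\max}+2\Big(\frac rm+s\Big\|B^*B-\frac rmU^*U\Big\|_{\max}\Big)^{1/2}.
\end{equation}

\textbf{Step 3}: Estimate the three terms.

We use the following consequence of Bernstein's inequality \cite{V18}. Consider $M\ge2$ sums, each of $b$ independent centered variables of subexponential norm at most $\kappa$. Then the largest of their moduli has expectation at most $C\kappa(\sqrt{b\log M}+\log M)$.

Let $\Gamma=\frac1m\sum_iU^*a_ia_i^*U$. Apply this bound to a $1/4$-net of the unit sphere of $\C^r$ with at most $9^{2r}$ points, and to the $N^2$ entries of $U^*\Xi U$ and of $\Gamma-U^*U$. Since $m\ge t+\log N$, we get
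\[
\E\|V^*\Xi V\|\le C\sqrt{\frac tm},\qquad
\E\|U^*\Xi U\|_{\max}+\E\|\Gamma-U^*U\|_{\max}\le C\sqrt{\frac{\log N}m}.
\]
In particular, $\E\|\Gamma\|_{\max}\le C$.

The vectors $V^*a_i$ are independent of the vectors $U^*a_i$. Given the latter and the signs, the rows $B_1,\dots,B_r$ of $B$ are independent centered Gaussian vectors with $\E B_l^*B_l=\Gamma/m$. The same bound, applied conditionally, yields
\[
\E\Big\|B^*B-\frac rm\Gamma\Big\|_{\max}\le\frac Cm\big(\sqrt{t\log N}+\log N\big)\,\E\|\Gamma\|_{\max}.
\]
Also, $\frac rm\E\|\Gamma-U^*U\|_{\max}\le\frac Cm\sqrt{t\log N}$, because $r\le t\le m$. Hence the expression under the square root in (\ref{three}) has expectation at most
\[
\frac Cm\big(t+s\sqrt{t\log N}+s\log N\big)\le\frac Cm\big(t+s^2\log N\big).
\]
Jensen's inequality now gives (\ref{width}).
\end{proof}

\begin{Lemma}\cite{XX21}\label{rankone}
If $u,v\in\C^n$ and $u^*v\ge0$, then $\|uu^*-vv^*\|_F\ge\frac1{\sqrt2}\|v\|_2\|u-v\|_2$.
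\end{Lemma}

Let $\hat x\hat x^*$ be a best approximation of rank at most one of a matrix $\hat X\succeq0$. Then $\|\hat x\hat x^*-vv^*\|_F\le2\|\hat X-vv^*\|_F$ for every $v$. So for $v\ne0$, Lemma~\ref{rankone} gives
\begin{equation}\label{round}
\min_{|c|=1}\|c\hat x-v\|_2\le\frac{2\sqrt2\,\|\hat X-vv^*\|_F}{\|v\|_2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main1}]
Take $s$ from (\ref{s1}), and let $\mathcal G$ consist of the tuples that satisfy (\ref{nocancel}). Lemma~\ref{key} gives (\ref{good}). Since $t\le5k^2/\delta$, condition (\ref{m1}) allows us to apply Lemma~\ref{gauss} with $\theta=\alpha\eta/8$. Assume from now on that (\ref{WDRIP}) holds.

Let $J\in\mathcal G$ and $x_0\in E_J$. By (\ref{nocancel}), $x_0=Dz_0$ with $\|Wz_0\|_1\le\sqrt s\|x_0\|_2$. The matrix $Z_0=z_0z_0^*$ is feasible for (\ref{SDP}), so
\[
\|W\hat ZW\|_1\le\|WZ_0W\|_1=\|Wz_0\|_1^2\le s\|x_0\|_2^2.
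\]
Put $H=D(\hat Z-Z_0)D^*$. Then $\nu_s(Z_0)\le2\|x_0\|_2^2$ and $\nu_s(\hat Z)\le2\|x_0\|_2^2+[H]$. Both matrices are feasible, so (\ref{WDRIP}) gives
\[
\frac{2\varepsilon}{\sqrt m}\ge\frac1m\|\A(H)\|_1\ge(\alpha-\theta)[H]-4\theta\|x_0\|_2^2\ge\frac\alpha2\big([H]-\eta\|x_0\|_2^2\big).
\]
This proves (\ref{err1}), and (\ref{err1b}) follows from (\ref{round}).
\end{proof}

\begin{Remark}
The conditioning of $D$ can be removed from (\ref{SDP}). Delete the columns of $U$ with $\omega_j=0$. Since the sampled atoms have weight zero and span $F$, the program is equivalent to minimizing the $\ell_1$-norm of the lower right block of a matrix $Y\succeq0$, with $DZD^*$ replaced by $[V\ U]\,Y\,[V\ U]^*$. All columns of $[V\ U]$ have unit norm. The proof above bounds $\tr Y$ at every feasible point whose objective value is at most that of $Z_0$, so the minimum is attained.
\end{Remark}

\section{$\ell_1$-Covering}\label{sec3}

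The square in Lemma~\ref{key} is a birthday effect. Suppose that the atoms form $k^2/\delta$ large clusters of near-duplicates. With probability of order $\delta$, two atoms of the support lie in the same cluster. Their difference then violates (\ref{nocancel}) unless the sample meets this cluster. For Gaussian measurements this costs nothing, because order $k^2$ is used anyway. To go below $k^2$, we replace $D$ by a larger dictionary.

\begin{Definition}[$\ell_1$-covering]
Let $U\in\C^{n\times N'}$ have unit columns. We say that $U$ is an $(s,\eta)$-covering of a subspace $E\subseteq\C^n$ if there is a linear map $\Psi:E\to\C^{N'}$ such that
\[
\|\Psi x\|_1\le\sqrt s\,\|x\|_2\qquad\text{and}\qquad\|x-U\Psi x\|_2\le\eta\|x\|_2\qquad\text{for all }x\in E.
\]
\end{Definition}

An orthonormal basis is a $(k,0)$-covering of the span of any $k$ of its elements. The next theorem comes close to this for every dictionary.

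\begin{Theorem}\label{structure}
Let $D\in\C^{n\times N}$ be arbitrary, and let $\ell\ge1$ be an integer. A randomized algorithm, running in time polynomial in $n$, $N^\ell$, $1/\delta$ and $1/\eta$, returns a matrix $U$ with $N'\le2N^{\ell+1}$ unit columns and a number $s$ with
\begin{equation}\label{s2}
k\le s\le C\eta^{-4}\,k\,(k/\delta)^{1/\ell}\log^4(N/\delta),
\end{equation}
such that the set $\mathcal G=\{J\in[N]^k:U\text{ is an }(s,\eta)\text{-covering of }E_J\}$ satisfies (\ref{good}). If $D$ is real, then $U$ and the maps $\Psi$ can be taken real.
\end{Theorem}

We combine this with the nested measurements of \cite{BR15,IVW17}. Let $\Phi\in\C^{p\times n}$ have independent centered complex Gaussian entries of variance $1/p$. Let $b_1,\dots,b_m\in\C^p$ be standard complex Gaussian vectors, independent of each other and of $\Phi$, and put $a_i=\Phi^*b_i$. The decoder first solves
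\begin{equation}\label{PL}
\min_{X\succeq0}\ \sum_{i=1}^m|b_i^*Xb_i-y_i|,
\end{equation}
and takes a best approximation $\hat v\hat v^*$ of rank at most one of a solution. It then returns $\hat x=U\hat z$, where $\hat z$ solves
\begin{equation}\label{lasso}
\min_{z\in\C^{N'}}\ \|\Phi Uz-\hat v\|_2+\frac\eta{\sqrt s}\|z\|_1.
\end{equation}

\begin{Theorem}\label{main2}
Let $D\in\C^{n\times N}$ be arbitrary, and take $U$, $s$ and $\mathcal G$ from Theorem~\ref{structure}. Let the nested measurements be independent of $U$, with
\begin{equation}\label{m2}
p\ge C\ell\,\eta^{-6}\,k\,(k/\delta)^{1/\ell}\log^5(N/\delta),\qquad m\ge Cp.
\end{equation}
Then, with probability at least $1-Ce^{-c_0p}$, for all $J\in\mathcal G$, all nonzero $x_0\in E_J$ and all data (\ref{data}),
\[
\min_{|c|=1}\|c\hat x-x_0\|_2\le13\eta\|x_0\|_2+\frac{C\varepsilon}{\sqrt m\,\|x_0\|_2}.
\]
\end{Theorem}

The proof of Theorem~\ref{structure} hides the support inside a longer random tuple. After averaging over the added indices, the direction that one atom contributes to the span is nearly determined by that atom and fewer than $\ell$ others from the support. These directions can be listed in advance, and a matrix martingale inequality controls the sum of the errors.

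We need some notation from analysis on product spaces \cite{OD14}. Discard the indices of $\mu$-measure zero. Let $f$ be a function of $b$ independent $\mu$-distributed indices, with values in a finite-dimensional real Hilbert space. Let $\E_i$ average over the $i$th variable, and put
\[
L_i=\mathrm{Id}-\E_i,\qquad L_I=\prod_{i\in I}L_i,\qquad T_\rho=\prod_{i=1}^b(\E_i+\rho L_i).
\]
For an assignment $\xi$ of the variables in $I$, let $\partial_{I,\xi}f$ be the function $(L_If)(\xi,\cdot)$ of the remaining variables. Norms of functions are taken in the product measure.

Write $f=\sum_If^{=I}$ for the orthogonal (Efron--Stein) decomposition, and let $f^{=d}=\sum_{|I|=d}f^{=I}$. Then $T_\rho f=\sum_d\rho^df^{=d}$ and $L_If=\sum_{I'\supseteq I}f^{=I'}$. Suppose that $f$ is symmetric, and let $f'$ be its conditional expectation given the first $b'$ variables. Then $f'$ keeps exactly the terms with $I\subseteq[b']$, so
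\begin{equation}\label{sym}
\|(f')^{=d}\|_2^2=\frac{\binom{b'}d}{\binom bd}\|f^{=d}\|_2^2\le\Big(\frac{b'}b\Big)^d\|f^{=d}\|_2^2.
\end{equation}

The first lemma is a form of hypercontractivity for global functions. This method is due to Keevash, Lifshitz, Long and Minzer \cite{KLLM24}, and it was sharpened by Keller, Lifshitz and Marcus \cite{KLM23}. We include a short proof of the version that we need.

\begin{Lemma}\label{global}
Let $K\ge1$, let $q\ge4$ be even, and let $0<\rho\le(2Kq^2)^{-1/2}$. Let $h$ be a real function with $0\le h\le e^q$. Assume that, for every set $I$ of variables, including $I=\emptyset$, the conditional expectation of $h$ given these variables is at most $K^{|I|}$. Then $\|T_\rho h\|_2\le e$.
\end{Lemma}

\begin{proof}
\textbf{Step 1}: Show that every Hilbert-valued $f$ satisfies
\begin{equation}\label{rosenthal}
\|T_{1/q}f\|_q^q\le\sum_I\E_\xi\|\partial_{I,\xi}f\|_2^q.
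\end{equation}

Let $v$ be a fixed vector and $Y$ a centered random vector. As a polynomial in $\sigma$, $\|v+\sigma Y\|^q$ has coefficients bounded in modulus by those of $(\|v\|+\sigma\|Y\|)^q$. Its linear coefficient has mean zero. For $2\le r\le q$ we have $\|v\|^{q-r}\|Y\|^r\le\|v\|^{q-2}\|Y\|^2+\|Y\|^q$. Also, $\sum_{r\ge2}\binom qrq^{-r}\le1$. Hence
\begin{equation}\label{onedim}
\E\|v+Y/q\|^q\le\|v\|^q+\|v\|^{q-2}\E\|Y\|^2+\E\|Y\|^q\le\big(\E\|v+Y\|^2\big)^{q/2}+\E\|Y\|^q.
\end{equation}

We now use induction on $b$, the case $b=0$ being trivial. Let $\tilde f$ be obtained from $f$ by applying $T_{1/q}$ in the variables $2,\dots,b$ only. Using (\ref{onedim}) in the first variable gives
\[
\|T_{1/q}f\|_q^q\le\E\big(\E_1\|\tilde f\|^2\big)^{q/2}+\E\|L_1\tilde f\|^q.
\]
For the first term, regard $f$ as a function of $b-1$ variables with values in the $L^2$ space of the first variable. The induction hypothesis bounds this term by the part of (\ref{rosenthal}) with $1\notin I$. For the second term, apply the hypothesis to $L_1f$ with the first variable fixed, and then average. This gives the part with $1\in I$.

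\textbf{Step 2}: Pass to an extremal derivative.

Expanding $L_I$ and using the assumptions, we find $\|\partial_{I,\xi}h\|_1\le(2K)^{|I|}$ and $\|\partial_{I,\xi}h\|_\infty\le2^{|I|}e^q$. Among the functions $u=(2K)^{-|I|}\partial_{I,\xi}h$, choose one that maximizes $\gamma=\|T_\rho u\|_2$. Then $\|T_\rho h\|_2\le\gamma$. Since $\|u\|_1\le1$ and $\|u\|_\infty\le e^q$, we have $\|u\|_{q/(q-1)}\le e$. A derivative of a derivative of $h$ is again a derivative of $h$. So maximality gives
\[
\|T_\rho\partial_{I,\xi}u\|_2\le(2K)^{|I|}\gamma
\]
for every set $I$ of variables of $u$ and every $\xi$.

Let $\sigma=q\rho^2$, so that $2K\sigma\le1$ and $2\sigma^2\le\rho^2$. For $f=T_\sigma u$ we obtain
\[
\|\partial_{I,\xi}f\|_2=\sigma^{|I|}\|T_\sigma\partial_{I,\xi}u\|_2\le\gamma,\qquad
\sum_I\E_\xi\|\partial_{I,\xi}f\|_2^2=\sum_d(2\sigma^2)^d\|u^{=d}\|_2^2\le\gamma^2.
\]
By (\ref{rosenthal}), $\|T_{\rho^2}u\|_q=\|T_{1/q}f\|_q\le\gamma$. H\"older's inequality gives $\gamma^2=\langle u,T_{\rho^2}u\rangle\le e\gamma$, and so $\gamma\le e$.
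\end{proof}

We now fix the parameters. Let $\Lambda=\log(4N/\delta)>2$, let $q$ be the least even integer with $q\ge\Lambda$, and put
\begin{equation}\label{param}
K=\Big(\frac{4k}\delta\Big)^{1/\ell},\qquad\theta=\frac{\eta^2}{3\Lambda},\qquad w=\lceil2Kq^2k\rceil,\qquad\tau=k+\Big\lceil\frac{8w}{\theta^2}\Big\rceil.
\end{equation}
Let $|J|$ denote the length of a tuple $J$. For $r\ge|J|$, let $J^{(r)}$ be $J$ extended to length $r$ by fresh independent samples from $\mu$.

\begin{Lemma}\label{junta}
Let $g$ assign to every finite tuple of indices a vector of norm at most $1$ in a finite-dimensional real Hilbert space. Assume that $g$ is invariant under permutations of the tuple. For $|J|\le\tau$, put
\[
\bar g(J)=\frac1\tau\sum_{r=\tau}^{2\tau-1}\E\,g(J^{(r)}),
\]
where the expectation is over the added samples. If $a\le k$ and $J\sim\mu^{\otimes a}$, then, with probability at least $1-\delta/(4k)$, there is a subtuple $G$ of $J$ with $|G|<\ell$ and $\|\bar g(J)-\bar g(G)\|\le\theta$.
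\end{Lemma}

\begin{proof}
Let $\mathcal B$ be the set of tuples of length $a$ that have no such subtuple. Suppose that $\Prob(J\in\mathcal B)>\delta/(4k)=K^{-\ell}$. Choose a set $I\subseteq[a]$ and an assignment $G$ of its variables that maximize
\[
K^{-|I|}\,\Prob\big(J\in\mathcal B\ \big|\ J|_I=G\big),
\]
and let $\beta$ be the conditional probability at the maximum. Comparison with $I=\emptyset$ gives $|G|<\ell$ and $\beta>K^{-\ell}\ge e^{-q}$.

Let $J'$ denote the remaining variables. Let $h(J')$ be $1/\beta$ times the indicator that $G$ and $J'$ together form a tuple in $\mathcal B$. Then $\E h=1$ and $0\le h\le e^q$. By maximality, fixing any $d$ variables leaves $h$ with mean at most $K^d$. Lemma~\ref{global} therefore gives $\|T_\rho h\|_2\le e$ for $\rho=\sqrt{k/w}$.

Extend $J'$ by independent samples to a tuple $J''$ of length $w$, and put
\[
\varphi(J'')=\|\bar g(G,J'')-\bar g(G)\|.
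\]
For each $r\ge\tau$, the function $g(G,\cdot)$ of $r-|G|\ge\tau-k$ variables is symmetric and has norm at most $1$. Apply (\ref{sym}) to its components of degree $d\ge1$, and use the triangle inequality over $r$. This gives
\[
\|\varphi\|_2\le\sqrt{\frac w{\tau-k}}\le\frac\theta{\sqrt8}.
\]

Let $\varphi'=\E[\varphi\mid J']$. Since $\bar g(G,J')=\E[\bar g(G,J'')\mid J']$, Jensen's inequality gives $\varphi'\ge\|\bar g(G,J')-\bar g(G)\|$. By the definition of $\mathcal B$, this exceeds $\theta$ wherever $h>0$. The function $\varphi$ is symmetric and $|J'|\le k$, so a second use of (\ref{sym}) yields
\[
\theta<\langle h,\varphi'\rangle\le\sum_d\rho^d\|h^{=d}\|_2\|\varphi^{=d}\|_2\le\|T_\rho h\|_2\|\varphi\|_2\le\frac e{\sqrt8}\,\theta<\theta.
\]
This is a contradiction.
\end{proof}

\begin{Lemma}\cite{T11}\label{tropp}
Let $Y_1,\dots,Y_k$ be bounded random Hermitian $d\times d$ matrices adapted to a filtration $(\mathcal F_a)$. Then
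\[
\E\tr\exp\Big(\sum_{a=1}^kY_a-\sum_{a=1}^k\log\E\big[e^{Y_a}\mid\mathcal F_{a-1}\big]\Big)\le d.
\]
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{structure}]
All operators below act on the range of $D$, which has dimension at most $N$. In this proof $I$ is the identity on that space. For any tuple $J$, let $P_J$ be the orthogonal projection onto the span of its atoms.

\textbf{Step 1}: Bound $P_J$ by averaged increments.

For $|J|\le k$ and $j\in[N]$, define
\[
M(J)=\frac1\tau\sum_{r=\tau}^{2\tau-1}\E P_{J^{(r+1)}},\qquad
R(j\,|\,J)=\frac1\tau\sum_{r=\tau}^{2\tau-1}\E\big[P_{(J^{(r)},j)}-P_{J^{(r)}}\big].
\]
Each difference in the second sum is an orthogonal projection of rank at most one. If $j$ is drawn from $\mu$, that sum telescopes in expectation. Therefore
\begin{equation}\label{Rprop}
R(j\,|\,J)\succeq0,\qquad\tr R(j\,|\,J)\le1,\qquad\sum_j\mu(j)R(j\,|\,J)\preceq\frac1\tau I.
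\end{equation}
Adding atoms increases the projection. So $P_J\preceq M(J)$, and for $|J|<k$,
\[
M(J,j)=R(j\,|\,J)+\frac1\tau\sum_{r=\tau}^{2\tau-1}\E P_{J^{(r)}}\preceq R(j\,|\,J)+M(J).
\]
Now let $J=(j_1,\dots,j_k)\sim\mu^{\otimes k}$, $J_a=(j_1,\dots,j_a)$ and $R_a=R(j_a\,|\,J_{a-1})$. Iterating the last inequality gives
\begin{equation}\label{chain}
P_J\preceq M(\emptyset)+\sum_{a=1}^kR_a,\qquad\tr M(\emptyset)\le2\tau.
\end{equation}

\textbf{Step 2}: Replace each increment by one from a short list.

Among the subtuples $G$ of $J_{a-1}$ with $|G|<\ell$, choose one that minimizes $\|R_a-R(j_a\,|\,G)\|_F$, breaking ties by a fixed rule. Put $\tilde R_a=R(j_a\,|\,G)$ and
\[
\Delta_a=(R_a-\tilde R_a)\,\mathbf 1\{\|R_a-\tilde R_a\|_F\le\theta\}.
\]
Condition on $j_a$, and apply Lemma~\ref{junta} to $g(\cdot)=P_{(\cdot,j_a)}-P_{(\cdot)}$ with the Frobenius norm. A union bound over $a$ shows that, with probability at least $1-\delta/4$,
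\begin{equation}\label{split}
R_a=\tilde R_a+\Delta_a\qquad\text{for all }a\le k.
\end{equation}

\textbf{Step 3}: Bound the sum of the errors.

We have $\|\Delta_a/\theta\|\le1$. The inequalities $e^u\le1+u+u^2$ for $|u|\le1$ and $\log Y\preceq Y-I$ for $Y\succ0$ give
\[
\theta\log\E\big[e^{\Delta_a/\theta}\mid J_{a-1}\big]\preceq\E\big[\Delta_a+\Delta_a^2/\theta\mid J_{a-1}\big].
\]
Moreover, $\Delta_a\preceq R_a$ and $\Delta_a^2\preceq2R_a^2+2\tilde R_a^2\preceq2R_a+2\tilde R_a$. By (\ref{Rprop}), the right-hand side above is at most
\[
\frac3{\theta\tau}I+\frac2\theta\,\E[\tilde R_a\mid J_{a-1}].
\]
Apply Lemma~\ref{tropp} with $Y_a=\Delta_a/\theta$, followed by Markov's inequality. With probability at least $1-Ne^{-\Lambda}=1-\delta/4$,
\begin{equation}\label{errors}
\sum_{a=1}^k\Delta_a\preceq\frac2\theta\sum_{a=1}^k\E[\tilde R_a\mid J_{a-1}]+\Big(\frac{3k}{\theta\tau}+\theta\Lambda\Big)I.
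\end{equation}

By (\ref{param}), $3k/(\theta\tau)\le\theta\le\theta\Lambda=\eta^2/3$ and $k+2k/\theta\le\tau$. Let $\mathcal R$ be the list of all matrices $R(j\,|\,G)$ with $j\in[N]$ and $|G|<\min\{\ell,k\}$. Each $\tilde R_a$ belongs to $\mathcal R$, and each $\E[\tilde R_a\mid J_{a-1}]$ is a convex combination of members of $\mathcal R$. Combine (\ref{chain}), (\ref{split}) and (\ref{errors}). With probability at least $1-\delta/2$, there are numbers $\lambda_R\ge0$, depending on $J$, such that
\begin{equation}\label{majorant}
P_J\preceq M(\emptyset)+\sum_{R\in\mathcal R}\lambda_RR+\frac23\eta^2I,\qquad\sum_{R\in\mathcal R}\lambda_R\le\tau.
\end{equation}

\textbf{Step 4}: Construct $U$.

The list $\mathcal R$ and the matrix $M(\emptyset)$ make up at most $2N^\ell$ matrices. Each is the mean of a random orthogonal projection that can be sampled in polynomial time. Replace each of them by the empirical mean of $\lceil144N^{\ell+1}\tau^2/(\delta\eta^4)\rceil$ samples. A sample has squared Frobenius norm at most $N$. By Chebyshev's inequality and a union bound, all the errors have norm at most $\eta^2/(6\tau)$ with probability at least $1-\delta/2$. The empirical means are positive semidefinite and obey the same trace bounds as the true means.

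Let the columns of $U$ consist of one orthonormal eigenbasis for each empirical mean, so that $N'\le2N^{\ell+1}$. Put $s=3\tau$. Then (\ref{s2}) follows from (\ref{param}), and the running time is as claimed.

Passing to the empirical means changes the right-hand side of (\ref{majorant}) by at most $(1+\tau)\eta^2/(6\tau)\le\eta^2/3$ in norm. So, with probability at least $1-\delta$ over $J$ and $U$, there is a diagonal matrix $Q\succeq0$ with $\tr Q\le s$ and
\[
P_J\preceq UQU^*+\eta^2I=:\Sigma.
\]
This inequality implies $\|P_J\Sigma^{-1}P_J\|=\|\Sigma^{-1/2}P_J\Sigma^{-1/2}\|\le1$. Hence, for $x\in E_J$,
\[
\|Q^{1/2}U^*\Sigma^{-1}x\|_2^2+\eta^2\|\Sigma^{-1}x\|_2^2=x^*\Sigma^{-1}x\le\|x\|_2^2.
\]
Define $\Psi x=QU^*\Sigma^{-1}x$. The Cauchy--Schwarz inequality gives $\|\Psi x\|_1\le\sqrt{\tr Q}\,\|x\|_2$. Also, $x-U\Psi x=\eta^2\Sigma^{-1}x$ has norm at most $\eta\|x\|_2$. Thus $U$ is an $(s,\eta)$-covering of $E_J$. If $D$ is real, all the matrices and eigenbases above can be taken real.
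\end{proof}

\begin{proof}[Proof of Theorem~\ref{main2}]
Condition on $U$, and choose a covering map $\Psi_J$ for every $J\in\mathcal G$.

\textbf{Step 1}: Control $\Phi$.

Let $\mathcal S$ consist of the unit vectors in the spaces $E_J+U\Psi_JE_J$, $J\in\mathcal G$, and the unit vectors $Uz$ with $\|z\|_1\le\sqrt s/\eta$. There are at most $N^k$ such spaces, each of dimension at most $2k$. So the Gaussian width of $\mathcal S\subset\mathbb R^{2n}$ satisfies
\[
\mathrm w(\mathcal S)^2\le C\big(k\log N+s\eta^{-2}\log(2N')\big)\le C\ell s\eta^{-2}\log N.
\]
By Gordon's theorem and Gaussian concentration \cite{V18}, a real standard Gaussian matrix $\Gamma$ with $p$ rows satisfies $\sup_{v\in\mathcal S}\big|\|\Gamma v\|_2-\sqrt p\big|\le C(\mathrm w(\mathcal S)+1+u)$ with probability at least $1-2e^{-u^2}$. Apply this to the real-linear maps $v\mapsto\sqrt{2p}\operatorname{Re}\Phi v$ and $v\mapsto\sqrt{2p}\operatorname{Im}\Phi v$. By (\ref{s2}) and (\ref{m2}), with probability at least $1-4e^{-c_0p}$,
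\begin{equation}\label{embed}
\tfrac12\le\|\Phi v\|_2\le2\qquad\text{for all }v\in\mathcal S.
\end{equation}
If $\|Uz\|_2>\eta\|z\|_1/\sqrt s$, then $Uz/\|Uz\|_2\in\mathcal S$. Hence
\begin{equation}\label{RE}
\|Uz\|_2\le2\Big(\|\Phi Uz\|_2+\frac\eta{\sqrt s}\|z\|_1\Big)\qquad\text{for all }z\in\C^{N'}.
\end{equation}

\textbf{Step 2}: Recover $\Phi x_0$.

Cand\`es and Li \cite{CL14} proved the following. If $m\ge Cp$, then, with probability at least $1-Ce^{-c_0m}$, for all $v\in\C^p$ and all data $y_i=|b_i^*v|^2+e_i$, every solution $\hat X$ of (\ref{PL}) satisfies $\|\hat X-vv^*\|_F\le C\|e\|_1/m$.

Take $v=\Phi x_0$, which has norm at least $\|x_0\|_2/2$ by (\ref{embed}). By (\ref{round}), after multiplying $x_0$ by a unimodular number,
\[
\|\hat v-\Phi x_0\|_2\le\zeta:=\frac{C\varepsilon}{\sqrt m\,\|x_0\|_2}.
\]

\textbf{Step 3}: Recover $x_0$.

Put $z_1=\Psi_Jx_0$. By (\ref{embed}), $\|\Phi(x_0-Uz_1)\|_2\le2\eta\|x_0\|_2$. So the objective of (\ref{lasso}) is at most $3\eta\|x_0\|_2+\zeta$ at $z_1$, and hence also at $\hat z$. Apply (\ref{RE}) to $\hat z-z_1$ and use the triangle inequality. This gives
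\[
\|U\hat z-Uz_1\|_2\le4(3\eta\|x_0\|_2+\zeta).
\]
Adding $\|Uz_1-x_0\|_2\le\eta\|x_0\|_2$ finishes the proof.
\end{proof}

\begin{Remark}
Suppose that the atoms of $J$ are linearly independent and $m<k$. Then, whatever the measurement vectors, some nonzero $x\in E_J$ has $\A(xx^*)=0$. So the exponent of $k$ in (\ref{m2}) cannot be lowered below one. With $\ell=\lceil\log(k/\delta)\rceil$, Theorem~\ref{main2} needs $O(\eta^{-6}k\log^6(N/\delta))$ measurements, and the running time is quasi-polynomial.
\end{Remark}

\begin{Remark}\label{regression}
Theorem~\ref{structure} also applies to sparse linear regression. Let $D$ be any real design with $n$ rows, and let $J\sim\mu^{\otimes k}$. Let $y=x_0+\xi$, where $x_0\in E_J$ is real, $\|x_0\|_2^2\le n$ and $\xi\sim N(0,I_n)$. Let $\hat z$ minimize $\|y-Uz\|_2^2+2\lambda\|z\|_1$ over real $z$, with $\lambda=\sqrt{2\log(2N'/\delta)}$. With probability at least $1-2\delta$, we have $J\in\mathcal G$ and $\|U^*\xi\|_\infty\le\lambda$. Comparing the objective at $\hat z$ and at $z_1=\Psi_Jx_0$ gives
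\[
\frac1n\|U\hat z-x_0\|_2^2\le\frac1n\big(\|Uz_1-x_0\|_2^2+4\lambda\|z_1\|_1\big)\le\eta^2+4\lambda\sqrt{\frac sn}.
\]
Thus, for fixed $\ell$ and $\delta$, prediction error $2\eta^2$ is reached in polynomial time once $n\ge k^{1+1/\ell}\,\mathrm{poly}(\log N,1/\eta)$, whatever the condition number of $D$.
\end{Remark}

\section{Conclusion}\label{sec:C}

Xia and Huo \cite{XH25} asked for efficient algorithms for complex dictionary-sparse phase retrieval. We have given two that work for every dictionary and all coefficients, on most supports and up to a prescribed relative error. For fixed error and exceptional fraction, the first uses $O(k^2\log N)$ Gaussian measurements. The second uses $k^{1+1/\ell}$ nested measurements up to logarithmic factors, for any fixed $\ell$.

Two questions remain open. Our measurement counts are polynomial in $1/\eta$, so we do not obtain exact recovery, even without noise. We do not know whether exact recovery on most supports is possible in polynomial time, from $\mathrm{poly}(k,\log N)$ measurements, for every dictionary. We also do not know whether the factor $k^{1/\ell}$ in Theorem~\ref{main2} can be removed while the running time stays polynomial.

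\end{document}
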